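# THE (p+1)-TH EIGENVECTOR OF STANDARD KERNELS IN LARGE DIMENSIONAL SPECTRAL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In large dimension $p$, standard kernels are considered blind to covariance differences of size $\operatorname{tr}(C_1-C_2)^2\asymp\sqrt p$, and special kernels have been designed to detect them. This article shows that, with $n>p$ data, standard kernels do detect these differences, in an eigenvector that spectral clustering discards. We consider two Gaussian classes with well-conditioned covariances at the critical growth rates, $p/n\to c<1$, and a fixed smooth kernel $f$ with $f'(0),f''(0)>0$, applied to centered and normalized data. The $n-p-1$ smallest eigenvalues of the centered kernel matrix form a semicircle of width of order $p^{-1/2}$. Above an explicit threshold, independent of $f$, eigenvalue number $p+1$ leaves this semicircle and its eigenvector aligns with the classes. We compute the alignment. For equal means no other eigenvector is aligned with the classes, and none at all if $c\ge1$. For unnormalized inner-product kernels, the threshold for eigenvector $p+1$ moves to order $\sqrt{p\log p}$, again with an explicit constant.

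***Index Terms*—** Spectral clustering, inner product kernels, random matrix theory, spiked models.

## I. INTRODUCTION

When the number $n$ and the dimension $p$ of the data are comparable, a kernel matrix built from a fixed smooth function $f$ is close to an affine function of the Gram matrix, up to low-rank terms [1]. For Gaussian mixtures, this linearization was turned in [2] into a theory of spectral clustering. In that theory, generic kernels separate classes by the shape of their covariances only when $\operatorname{tr}(C_1-C_2)^2$ has order $p$. The order $\sqrt p$ was reached in [3], [4] by cancelling the first derivative of $f$, at the expense of the class means. Tiomoko Ali, Kammoun and Couillet [5] then recovered both effects with $f'(0)=\alpha/\sqrt p$ and $f''(0)=2\beta$, leaving $\alpha/\beta$ to be tuned. They describe standard kernels as the limit $\alpha\to\infty$ of this family.

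This raises a question: *where does the covariance eigenvector go as $\alpha$ grows?* One expects it to be absorbed by the noise of the linear term. But the linear term has rank $p$. If $n>p$, it leaves a subspace of dimension about $n-p$ free of that noise. The corresponding eigenvalues collapse to a single atom in the limits of [1], [2], which therefore say nothing about the individual eigenvectors.

The objective of this article is to resolve that atom for two Gaussian classes. For normalized data, we show that it is a small semicircle with a phase transition of its own, at the same rate $\sqrt p$ as in [5]. The informative eigenvector has index exactly $p+1$. It is asymptotically the same for all kernels with $f'(0),f''(0)>0$, so that nothing has to be tuned. For the unnormalized matrix of [5] with a fixed $f$, the same eigenvector works at rate $\sqrt{p\log p}$.

Several earlier works are close. It was observed in [2] that non-extreme eigenvalues may be informative, when isolated at a distance of order one. The eigenvalue found here merges with the atom on that scale. The compression of one Taylor term to the null space of the preceding ones is the mechanism of the flat limit of Barthelmé and Usevich [6], where $n$ and $p$ are fixed. The semicircle law of the uncompressed quadratic kernel is due to Cheng and Singer [7]. Its norm was found, for i.i.d. coordinates, by Fan and Montanari [8], but this does not give the edge after a compression that depends on the same data. Recently, [9] obtained quadratic informative spikes for XOR data in regimes with growing signal strength, pretrained weights or $n\asymp p^2$. Our resolvent analysis borrows from [10], [11]. Its main task is to exclude spurious outliers of the compressed matrix, which is what determines the index $p+1$.

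*Notation:* The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The vector of ones is $1_n$, $\bar1=1_n/\sqrt n$, and $P=I_n-\bar1\bar1^T$. Limits of random quantities are in probability.

## II. MODEL AND MAIN RESULTS

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent, with $n_a$ of them drawn from $\mathcal N(\mu_a,C_a)$, $a=1,2$. Set $y_i=\sqrt{n_2/n_1}$ in the first class and $y_i=-\sqrt{n_1/n_2}$ in the second. Then $\bar y=y/\sqrt n$ is a unit vector orthogonal to $1_n$. With

$$C=\frac{n_1C_1+n_2C_2}{n},\qquad \mu=\frac{\sqrt{n_1n_2}}{n}(\mu_1-\mu_2),\qquad \Delta=\frac{\sqrt{n_1n_2}}{n}(C_1-C_2),$$

we have $x_i=\mu^\circ+y_i\mu+w_i$ for a fixed vector $\mu^\circ$, where $w_i\sim\mathcal N(0,\Sigma_i)$ and $\Sigma_i=C+y_i\Delta$. We write $\tau=\frac1p\operatorname{tr}C$.

**Assumption 1 (Growth rate).** *As $n\to\infty$, $p/n\to c\in(0,\infty)$, each $n_a/n$ has a positive limit, and the eigenvalues of $C_1,C_2$ stay in a compact subset of $(0,\infty)$. Moreover,*

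1. $\mu^TC^{-1}\mu\to\delta<\infty$, $\ \frac1p\operatorname{tr}C^2\to\omega$, *and* $\operatorname{tr}\Delta=O(\sqrt p)$;
2. $\theta_n\triangleq\frac1{\sqrt p}\operatorname{tr}\Delta^2\to\theta<\infty$.

These are the rates of [5]. The kernel, however, is now an ordinary one.

**Assumption 2 (On the kernel function).** *The function $f$ does not depend on $p$, is of class $C^3$ near $0$, and satisfies $f'(0)>0$ and $\beta\triangleq\frac12f''(0)>0$.*

Let $x_i^\circ=x_i-\frac1n\sum_jx_j$ and $\hat x_i=x_i^\circ/\|x_i^\circ\|$. Define

$$K_{ij}=f(\hat x_i^T\hat x_j)\quad(i\ne j),\qquad K_{ii}=0 .$$

Any other constant diagonal gives the same eigenvectors. The Gaussian kernel $\exp(-\|\hat x_i-\hat x_j\|^2/2)$ corresponds to $f(t)=e^{t-1}$. We denote by $\lambda_1\ge\dots\ge\lambda_{n-1}$ the eigenvalues of $PKP$ on $1_n^\perp$, by $u_1,\dots,u_{n-1}$ associated orthonormal eigenvectors, and set

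$$\tilde\lambda_j=\frac{\tau^2\sqrt p}{\beta}\big(\lambda_j+f(0)+f'(0)\big).$$

Let $W,X^\circ,\hat X$ be the $n\times p$ matrices with rows $w_i,x_i^\circ,\hat x_i$. Let $\Pi$ be the orthogonal projector on

$$\mathcal V=\{v\in\mathbb R^n:\ 1_n^Tv=0,\ X^{\circ T}v=0\}.$$

Finally, with $A_i=w_iw_i^T-\Sigma_i$, define

$$\Phi_{ij}=p^{-3/2}\operatorname{tr}(A_iA_j)\,\mathbf 1_{i\ne j},\qquad H=\Phi+\frac{\theta_n}{p}\,yy^T .$$

**Theorem 1.** *Under Assumptions 1 and 2 with $c<1$,*

$$\Big\|\sum_{j>p}u_ju_j^T-\Pi\Big\|\to0,\qquad \Big\|\sum_{j>p}\tilde\lambda_ju_ju_j^T-\Pi H\Pi\Big\|\to0 .$$

The lower part of the spectrum is thus a spiked model that does not involve $f$. Both its noise $\Phi$ and its projector $\Pi$ are functions of the same data. Its behavior is governed by

$$s^2=\frac{2\omega^2(1-c)}{c},\qquad \zeta=\frac{1-c}{1+\delta},\qquad \ell=\frac{\theta\zeta}{c}.$$

**Theorem 2 (Eigenvalue bulk).** *Under Assumptions 1 and 2 with $c<1$, the empirical distribution of $\tilde\lambda_{p+1},\dots,\tilde\lambda_{n-1}$ converges weakly to the semicircle law on $[-2s,2s]$. Moreover, $\tilde\lambda_{p+2}\to2s$.*

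At most one eigenvalue can therefore escape from the right edge. The next statement is our main result.

**Theorem 3 (Isolated eigenvalue and eigenvector).** *Let Assumptions 1 and 2 hold with $c<1$. If*

$$(1-c)\,\theta^2>2c\,\omega^2(1+\delta)^2,\tag{1}$$

*then $\tilde\lambda_{p+1}\to\ell+s^2/\ell>2s$ and*

$$(\bar y^Tu_{p+1})^2\to\frac{1-c}{1+\delta}-\frac{2c\,\omega^2(1+\delta)}{\theta^2}>0.\tag{2}$$

*If (1) fails, then $\bar y^Tu_{p+1}\to0$. In both cases, $\max_{j\ge p+2}|\bar y^Tu_j|\to0$.*

A difference in means makes (1) harder to meet, because it moves part of $\bar y$ into the span of the data, which $\Pi$ removes. When the means coincide, the picture can be completed.

**Theorem 4 (Equal means).** *Let Assumptions 1 and 2 hold with $\mu_1=\mu_2$. If $c<1$, then $\max_{j\le p}|\bar y^Tu_j|\to0$. If $c\ge1$, then $\max_{j\le n-1}|\bar y^Tu_j|\to0$.*

For equal means, $PKP$ thus has an informative eigenvector if and only if $c<1$ and (1) holds, and this eigenvector is $u_{p+1}$.

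We turn to the matrix of [5] itself, $K'_{ij}=f(x_i^{\circ T}x_j^\circ/p)\mathbf 1_{i\ne j}$, with a fixed $f$. The fluctuations of the norms $\|x_i^\circ\|$ now act on $\mathcal V$ as a diagonal noise whose extreme values grow like $\sqrt{\log n}$.

**Theorem 5 (Unnormalized data).** *Let Assumptions 1 and 2 hold with $c<1$, item 2 being replaced by $\theta_n/\sqrt{\log n}\to t\in[0,\infty)$. Let $u'_{p+1}$ be the $(p+1)$-th eigenvector of $PK'P$ on $1_n^\perp$, and set*

$$t_c=2c(1+\delta)\sqrt\omega\,\frac{f'(0)}{\beta}.$$

*Then $(\bar y^Tu'_{p+1})^2\to\zeta$ if $t>t_c$, and $\bar y^Tu'_{p+1}\to0$ if $t<t_c$.*

For $C=I_p$, letting $\alpha\to\infty$ formally in the spike equation of [5] gives the pole found in (17) below. Theorem 5 shows that this formal limit is not reliable: for $K'$ and bounded $\theta_n$, eigenvector $p+1$ is uninformative. Normalizing the data is what makes the limit correct.

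## III. APPLICATIONS

When $n>p$, our results suggest centering and normalizing the data, forming any usual kernel matrix, and inspecting $u_{p+1}$ along with the leading eigenvectors. Above the threshold (1), the leading eigenvalue of the lower block is separated from the next one on the scale $p^{-1/2}$, which can be seen without labels.

Compare this with the specially designed kernels, for balanced classes with equal means. For $\alpha=0$, the formulas of [5] give the squared alignment $1-2c\omega^2/\theta^2$ when it is positive. Formula (2) gives

$$1-\frac{2c\omega^2}{\theta^2}-c .$$

The price of a standard kernel is thus exactly $c=\lim p/n$. For $c=1/4$, $\omega=1$ and $\theta=2$, the two values are $0.875$ and $0.625$. By Theorem 4, the leading eigenvectors of the standard kernel have alignment zero in the same setting.

An alignment also yields a partition. Let $n_1=n_2$, let $u$ be a unit vector, and let $a=\bar y^Tu>0$. Draw labels in $\{\pm1\}$ with means $2a\sqrt n\,u_i$, clipped to $[-1,1]$. Clipping changes a number $x$ by at most $x^2/4$, so the expected proportion of correct labels is at least $(1+a^2)/2$.

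## IV. CONCLUSION

For two Gaussian classes and $n>p$, a standard kernel on normalized data discriminates covariances at the same rate as the kernels of [3]–[5]. The information sits in eigenvector $p+1$, at a scale that the linearization of [1], [2] does not resolve. We have not treated non-Gaussian data or more than two classes. For unnormalized data below $t_c$, we have not determined whether a deeper eigenvector is informative.

## V. APPENDIX: PROOFS

### A. Preliminary bounds

The letter $\kappa$ denotes a constant that may change from line to line, and $\mathbb E_i$ is the expectation over $w_i$ only. As in [11], $X\prec Y$ or $X=O_\prec(Y)$ means that $\mathbb P(|X|>n^\epsilon Y)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$. Such bounds are uniform in indices and spectral parameters, and refer to the operator norm for matrices.

We use two standard facts. First, by hypercontractivity, a polynomial of bounded degree in Gaussian variables has $L^q$ norms bounded by a constant times its $L^2$ norm, also conditionally. Second, $\prec$ bounds pass to expectations, up to $n^{-D}$, for variables with polynomially bounded moments. Lemma 1 ensures this for all resolvents below.

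In Sections A–C, item 2 of Assumption 1 is used only through $\|\Delta\|_F\prec p^{1/4}$. These sections therefore also cover the setting of Theorem 5.

**Lemma 1.** *With probability at least $1-e^{-n/\kappa}$, $\|W\|$ and $\|X^\circ\|$ are at most $\kappa\sqrt p$. If $c<1$, then with such probability their smallest singular values are at least $\sqrt p/\kappa$, and all moments of $\|(W^TW)^{-1}\|$ are polynomially bounded. The statements on $W$ persist when a row is deleted.*

*Proof.* The upper bounds are the usual Gaussian ones, applied to each class, since $X^\circ=PW+y\mu^T$. Let $P_2$ project on $\{1_n,y\}^\perp$. For a unit vector $a$, both $\|Wa\|$ and $\|X^\circ a\|$ are at least $\|P_2Wa\|$. The vector $P_2Wa$ is Gaussian in dimension $n-2$ with covariance at least $I/\kappa$, so

$$\mathbb P(\|P_2Wa\|\le t\sqrt n)\le(\kappa t)^{n-2}.$$

A net of mesh $t/\kappa$ has at most $(\kappa/t)^p$ points. As $c<1$, a small constant $t$ gives the lower bounds.

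Finally, $\operatorname{tr}(W^TW)^{-1}$ is the sum of the inverse squared distances from each column to the span of the others. Given the others, a column is Gaussian with covariance at least $I/\kappa$. The same small-ball bound, in dimension $n-p+1$, controls the moments. Deleting a row changes none of these arguments. ∎

**Lemma 2.** *Let $h$ be symmetric with zero diagonal, each $h_{ij}$ being a polynomial of bounded degree in $(w_i,w_j)$. Suppose that, for some $t\in[0,1]$ and all distinct $i,j,k$,*

$$\|h_{ij}\|_{L^2}\le\Lambda,\qquad \|\mathbb E_i[h_{ij}h_{ik}]\|_{L^2}\le\Lambda^2n^{-t}.$$

*Then $h\prec\Lambda n^{1-t/2}$.*

*Proof.* The matrix $h$ is four times the average, over all subsets $\mathcal I$, of its block $\mathcal I\times\mathcal I^c$. It suffices to bound the moments of the norm of one block. Given $(w_j)_{j\notin\mathcal I}$, the rows $r_i$ of this block are independent, and $\|r_i\|^2\prec n\Lambda^2$. Bounding the off-diagonal part in Frobenius norm gives $\mathbb E_ir_ir_i^T\prec\Lambda^2n^{1-t}$.

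By [12, Theorem A.1], independent positive semidefinite matrices $Y_i$ of size at most $n$ satisfy, for $q\ge1$,

$$\Big(\mathbb E\Big\|\sum_i Y_i\Big\|^q\Big)^{1/q}\le\kappa\Big\|\sum_i\mathbb EY_i\Big\|+\kappa(q+\log n)\big(\mathbb E\max_i\|Y_i\|^q\big)^{1/q}.$$

Taking $Y_i=r_ir_i^T$ proves the claim. ∎

Write $\operatorname{off}(M)$ for $M$ with its diagonal set to zero. For symmetric $M,M'$,

$$\mathbb E_i[\operatorname{tr}(A_iM)\operatorname{tr}(A_iM')]=2\operatorname{tr}(\Sigma_iM\Sigma_iM').$$

Let $B$ be symmetric with bounded norm and $h_{ij}=\operatorname{tr}(BA_iBA_j)$. Then $\|h_{ij}\|_{L^2}\le\kappa p$, and $\mathbb E_i[h_{ij}h_{ik}]$ is twice an expression of the same form with $B\Sigma_iB$ in place of $B$. Lemma 2 applies with $\Lambda=\kappa p$ and $t=1$.

For $h_{ij}=(w_i^Tw_j)^3$, we have $\mathbb E_i[h_{ij}h_{ik}]=6q_{jk}^3+9q_{jj}q_{kk}q_{jk}$ with $q_{jk}=w_j^T\Sigma_iw_k$. Lemma 2 applies with $\Lambda=\kappa p^{3/2}$ and $t=1/2$. Hence

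$$\operatorname{off}\{\operatorname{tr}(BA_iBA_j)\}\prec p^{3/2},\qquad \Phi\prec1,\qquad \operatorname{off}\{(w_i^Tw_j)^3\}\prec p^{9/4}.\tag{3}$$

Let $b_i=(\Phi_{ij})_{j\ne i}$ and $\xi_i=(b_i,w_i/\sqrt p)$. As $b_i$ is centered and even in $w_i$,

$$\mathbb E_i\xi_i=0,\qquad \mathbb E_i\xi_i\xi_i^T=\operatorname{diag}(\Gamma_i,\Sigma_i/p),\qquad (\Gamma_i)_{jk}=2p^{-3}\operatorname{tr}(\Sigma_iA_j\Sigma_iA_k).$$

By (3), $\operatorname{off}(\Gamma_i)\prec p^{-3/2}$. The diagonal entries are $2p^{-3}[(\operatorname{tr}\Sigma_i\Sigma_j)^2+O_\prec(p^{3/2})]$, and $\operatorname{tr}\Sigma_i\Sigma_j=\operatorname{tr}C^2+O_\prec(p^{3/4})$. Therefore

$$\Gamma_i=\frac{\sigma_n^2}{n}\big(I+O_\prec(n^{-1/4})\big),\qquad \sigma_n^2=\frac{2n(\operatorname{tr}C^2)^2}{p^3}\to\sigma^2\triangleq\frac{2\omega^2}{c}.\tag{4}$$

**Lemma 3.** *If the matrix $M$ and the vector $v$ are independent of $w_i$, then*

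$$\xi_i^Tv\prec\frac{\|v\|}{\sqrt n},\qquad \xi_i^TM\xi_i-\mathbb E_i[\xi_i^TM\xi_i]\prec\frac{\|M\|_F}{n}.$$

*Proof.* By hypercontractivity it suffices to bound the conditional variances. The first bound follows from (4).

The gradient of $\Phi_{ij}$ in $w_i$ is $2p^{-3/2}\big((w_j^Tw_i)w_j-\Sigma_jw_i\big)$. By Lemma 1, the Jacobian of $\xi_i$ is thus $O_\prec(n^{-1/2})$ in operator norm. Also, $\mathbb E_i\|(M+M^T)\xi_i\|^2\prec\|M\|_F^2/n$. The Gaussian Poincaré and Cauchy–Schwarz inequalities, with hypercontractivity, give a conditional variance $O_\prec(\|M\|_F^2/n^2)$. ∎

### B. Expansion of the kernel and proof of Theorem 1

Let $S=X^\circ X^{\circ T}$. Since $x_i^\circ=w_i+y_i\mu-\frac1n\sum_jw_j$, the matrix $S-WW^T$ is a sum of boundedly many terms $ab^T$ with $a_i,b_j\prec1$. The entrywise product of such a term with $WW^T$ is $\operatorname{diag}(a)WW^T\operatorname{diag}(b)\prec p$. Replacing $S_{ij}$ by $w_i^Tw_j$ therefore changes $\operatorname{off}\{S_{ij}^2\}$ by $O_\prec(p)$. It changes $\operatorname{off}\{S_{ij}^3\}$ by $O_\prec(p^2)$, as each entry changes by $O_\prec(p)$.

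For $i\ne j$ we have the identity

$$(w_i^Tw_j)^2=p^{3/2}(H_{ij}+q_i+q_j)+y_j\operatorname{tr}A_i\Delta+y_i\operatorname{tr}A_j\Delta,$$

where $p^{3/2}q_i=\frac12\operatorname{tr}C^2+y_i\operatorname{tr}C\Delta+\operatorname{tr}A_iC$. Here $\operatorname{tr}A_i\Delta\prec p^{1/4}$, and $q_i$ equals a constant of order $p^{-1/2}$ up to $O_\prec(p^{-3/4})$. With (3), we get

$$p^{-3/2}\operatorname{off}\{S_{ij}^2\}=H+q1_n^T+1_nq^T+O_\prec(p^{-1/4}),\qquad p^{-3}\operatorname{off}\{S_{ij}^3\}\prec p^{-3/4}.\tag{5}$$

Expand $f$ to third order. The remainder is entrywise $o(|S_{ij}/p|^3)$ and $\sum_{i\ne j}S_{ij}^6=O_P(p^5)$, so its Frobenius norm is $o_P(p^{-1/2})$. With $\Psi=\operatorname{diag}(\psi_i)$ and $\psi_i=(S_{ii}-p\tau)/\sqrt p\prec1$, this gives

$$PK'P+(f(0)+\tau f'(0))P=f'(0)\frac Sp+\frac1{\sqrt p}\Big(P(\beta H-f'(0)\Psi)P+o_P(1)\Big).\tag{6}$$

For $K$, let $D=\operatorname{diag}(p\tau/S_{ii})=I+O_\prec(p^{-1/2})$, so that $\hat X=D^{1/2}X^\circ/\sqrt{p\tau}$. We have $DHD=H+O_\prec(p^{-1/2})$, $\|PD1_n\|\prec1$ and $\|PDq\|\prec p^{-1/4}$. As $\hat X\hat X^T$ has unit diagonal, the same expansion yields

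$$N\triangleq PKP+(f(0)+f'(0))P=f'(0)P\hat X\hat X^TP+\frac{\beta}{\tau^2\sqrt p}\big(PHP+o_P(1)\big).\tag{7}$$

Now let $c<1$, and let $N_0$ be the first term on the right of (7). Since $P\hat X=X^\circ/\sqrt{p\tau}+O_\prec(p^{-1/2})$, Lemma 1 shows that $N_0$ has $p$ eigenvalues in $[1/\kappa,\kappa]$. The projector $\hat\Pi$ on its null space within $1_n^\perp$ is $\Pi+O_\prec(p^{-1/2})$.

Set $\Pi_K=\sum_{j>p}u_ju_j^T$. As $H\prec1$, the Davis–Kahan theorem gives $\|\Pi_K-\hat\Pi\|=O_P(p^{-2/5})$. Consequently,

$$\sqrt p\,\Pi_KN_0\Pi_K=\sqrt p\,(\Pi_K-\hat\Pi)N_0(\Pi_K-\hat\Pi)\to0,\qquad \Pi_KH\Pi_K-\Pi H\Pi\to0 .$$

Multiplying (7) by $\Pi_K$ on both sides proves Theorem 1. The same argument applied to (6) shows that its lower block, multiplied by $\sqrt p$, is $\Pi(\beta H-f'(0)\Psi)\Pi+o_P(1)$, and that the corresponding projector is $\Pi+o_P(1)$. ∎

### C. The compressed noise matrix

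Let $c<1$ and $V=W/\sqrt p$. Let $\Phi_0$ be the compression of $\Phi$ to $\mathcal V_0=\ker V^T$. For $z=E+\mathrm i\eta$ with $\eta>0$, let $R$ be the resolvent of $\Phi_0$, extended by zero on $\mathcal V_0^\perp$, and set

$$Q=\begin{pmatrix}\Phi-zI&V\\V^T&0\end{pmatrix}^{-1}.$$

Let $m=m(z)$ be the root with positive imaginary part of

$$\sigma^2m^2+zm+1-c=0 .$$

Thus $m/(1-c)$ is the Stieltjes transform of the semicircle law on $[-2s,2s]$. Call a vector $v=(v_1,v_2)\in\mathbb R^n\times\mathbb R^p$ *flat* if it is deterministic, $\|v_1\|_\infty=O(n^{-1/2})$ and $\|v_2\|=O(1)$.

**Proposition 1.**

*(a) $\|\Phi_0\|\le2s+o_P(1)$ and $\|\Phi\|\le2\sigma+o_P(1)$.*

*(b) For fixed $z$ with $0<\eta\le1$, $\max_i|R_{ii}-m|\to0$. Moreover, for flat $v,v'$,*

$$v'^TQv-m\,v_1'^Tv_1+\frac cm\,v_2'^TC^{-1}v_2\to0 .$$

*Proof.* Put $\gamma=p/n$. To bound $\|\Phi\|$, we run Steps 1–4 also with $V$ void, $\gamma=0$ and $\xi_i=b_i$. Within the proof, $\sigma$, $s=\sigma\sqrt{1-\gamma}$ and $m$ are computed from $\sigma_n$ and $\gamma$ instead of their limits.

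By (3), there is a deterministic $L_n=n^{o(1)}$, tending to infinity, such that $\mathbb P(\|\Phi\|>L_n)$ decays faster than any power of $n$. We work on the domain $|E|\le L_n$, $n^{-3/5}\le\eta\le1$. Set

$$m_n=\frac1n\operatorname{tr}R,\qquad J=\Im m_n,\qquad T=\frac1n\sum_k|\lambda_k(\Phi_0)-z|^{-1}.$$

*Step 1: identities.* With $V^+=(V^TV)^{-1}V^T$, direct multiplication shows that

$$Q=FRF^T+\begin{pmatrix}0&V^{+T}\\V^+&-V^+(\Phi-zI)V^{+T}\end{pmatrix},\qquad F=\begin{pmatrix}I\\-V^+\Phi\end{pmatrix}.$$

In particular, $R$ is the upper left block of $Q$ and $\Im Q\succeq0$. We have $V^+,F\prec1$ and $J\ge(1-\gamma)\eta/(\|\Phi\|+|z|)^2$. Hence

$$Q\prec\eta^{-1},\qquad \|Q\|_F^2\prec n+nT/\eta,\qquad \eta\prec J,\qquad \operatorname{tr}\Im Q\prec nJ.\tag{8}$$

Let $Q^{(i)},R^{(i)},J_i$ be the same objects with sample $i$ removed. The matrices are padded with zeros, and traces are still divided by $n$. They are independent of $w_i$ and satisfy the analogue of (8). Schur's formulas read

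$$\frac1{R_{ii}}=-z-\xi_i^TQ^{(i)}\xi_i,\qquad (Qv)_i=R_{ii}\big(v_i-\xi_i^TQ^{(i)}v\big),\qquad Q-Q^{(i)}=\frac{Qe_ie_i^TQ}{R_{ii}},\tag{9}$$

where $e_i$ is the $i$-th basis vector and $v_i$ the $i$-th coordinate of $v$. In particular, $Q-Q^{(i)}$ has rank one and norm $O_\prec(1/\eta)$.

Put $\varphi_i=(b_i,0)^TQ^{(i)}\xi_i$. By (9), $(\Phi R)_{ii}=-R_{ii}\varphi_i$. Since $\operatorname{tr}\Phi R=\dim\mathcal V_0+z\operatorname{tr}R$, we obtain the exact identity

$$1-\gamma+zm_n=-\frac1n\sum_iR_{ii}\varphi_i.\tag{10}$$

*Step 2: the trace.* We have $\mathbb E_i\varphi_i=\operatorname{tr}\Gamma_iR^{(i)}$, and the trace norm of $R$ is $nT$. By (4), Lemma 3, (8) and $n\eta\ge n^{2/5}$,

$$\varphi_i=\sigma^2m_n+O_\prec\big((1+T)n^{-1/5}\big).\tag{11}$$

As $\sum_i|R_{ii}|\le nT$, (10) gives

$$\sigma^2m_n^2+zm_n+1-\gamma\prec T(1+T)n^{-1/5}.\tag{12}$$

Both $m_n$ and $T$ are $n^{6/5}$-Lipschitz on the domain. By a grid argument, estimates on them hold simultaneously for all $z$.

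We claim that $T\prec1$. This is true at $\eta=1$. Suppose it holds for $\eta\ge\eta_0$. Since $\eta T$ is nondecreasing in $\eta$, we have $T\prec n^{1/20}$ for $\eta\ge n^{-1/20}\eta_0$. There (12) gives $m_n\prec1$. The elementary inequality

$$T(E+\mathrm i\eta)\le\sqrt2\int_\eta^\infty J(E+\mathrm it)\,\frac{dt}{t},$$

with $J(E+\mathrm it)\le1/t$ for $t\ge1$, returns $T\prec1$ on the larger range. Twelve iterations cover the domain.

Thus $\sigma^2(m_n-m)(m_n-\tilde m)\prec n^{-1/5}$, where the second root $\tilde m$ satisfies $\Im\tilde m\le-\eta/\sigma^2$. Since $\Im m_n>0$, it follows that

$$m_n-m\prec n^{-1/5}\tag{13}$$

for fixed $\eta$. For $|E|\ge2s+\epsilon$ with $\epsilon>0$ fixed, the two roots stay apart. Continuity in $\eta$ then extends (13) down to $\eta=n^{-3/5}$.

*Step 3: diagonal entries.* Define $g_i=-1/(z+\mathbb E_i[\xi_i^TQ^{(i)}\xi_i])$. It is independent of $w_i$, and $|g_i|\le1/\eta$. As in (11),

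$$\frac1{R_{ii}}=\frac1{g_i}+O_\prec(n^{-1/5})=-z-\sigma^2m_n-\frac1p\operatorname{tr}\Sigma_iQ_{22}+O_\prec(n^{-1/5}),\tag{14}$$

where $Q_{22}$ is the lower right block of $Q$. The main term on the right depends on $i$ only through its class. Each class contains an index $j$ with $|R_{jj}|\le\kappa T\prec1$. Hence, for all $i$,

$$R_{ii}\prec1,\qquad g_i\prec1,\qquad R_{ii}-g_i\prec n^{-1/5}.$$

For fixed $z$, we also have $\frac1p\operatorname{tr}\Delta Q_{22}\prec p^{-1/2}\|\Delta\|_F\prec p^{-1/4}$. The two classes then agree in (14), and (13) gives

$$R_{ii}-m\prec n^{-1/5}\qquad(z\text{ fixed}).\tag{15}$$

*Step 4: no outliers.* Take $\eta=n^{-3/5}$ and $2s+\epsilon\le|E|\le L_n$. We show that $J\prec\eta$, using errors that are small *relative* to $J$.

The Frobenius norm of the positive semidefinite matrix $\Im Q^{(i)}$ is at most its trace. Lemma 3, (4) and (8) therefore give

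$$\xi_i^T(\Im Q^{(i)})\xi_i\prec J_i,\qquad \Im\varphi_i\prec J_i,\qquad \mathbb E_i\Im\varphi_i=\sigma^2J_i\big(1+O_\prec(n^{-1/4})\big).$$

By (9) and the resolvent identity,

$$|\operatorname{tr}R-\operatorname{tr}R^{(i)}|\le|R_{ii}|\Big(1+\sum_{j\le n}|(Q^{(i)}\xi_i)_j|^2\Big)=|R_{ii}|\Big(1+\frac{\xi_i^T(\Im Q^{(i)})\xi_i}{\eta}\Big)\prec\frac{J_i}{\eta}.$$

Hence $J=J_i(1+O_\prec(n^{-2/5}))$.

Take imaginary parts in (10). The numbers $\Im R_{ii}$ are nonnegative with average $J$, so (11), (13) and Step 3 yield

$$(E+\sigma^2\Re m)J+\frac1n\sum_i\Re g_i\,\Im\varphi_i=-\eta\,\Re m_n+O_\prec(n^{-1/5}J).\tag{16}$$

Multiply (16) by $J^{k-1}$, for a fixed integer $k$, and take expectations. In the $i$-th term of the sum, replace $J^{k-1}$ by $J_i^{k-1}$ and apply $\mathbb E_i$. Then replace $J_i$ by $J$ and $g_i$ by $R_{ii}$. Each replacement costs $O_\prec(n^{-1/5}J^k)$, and the sum becomes $\sigma^2\Re m\,\mathbb EJ^k$ by (13). As $m$ is bounded, for every $D$,

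$$|E+2\sigma^2\Re m|\ \mathbb EJ^k\le\kappa\eta\,\mathbb EJ^{k-1}+n^{-1/6}\,\mathbb EJ^k+n^{-D}.$$

The coefficient on the left is $|\Re\sqrt{z^2-4s^2}|$, which is bounded below. Young's inequality gives $\mathbb EJ^k\le(\kappa\eta)^k+\kappa n^{-D}$, with $\kappa$ depending on $k$ and $\epsilon$. Hence $J\prec\eta$.

An eigenvalue within $\eta$ of $E$ would force $J\ge1/(2n\eta)=n^{1/5}\eta/2$. A union bound over a grid of values of $E$ proves (a).

*Step 5: bilinear forms.* Fix $z$ and flat $v,v'$. By (9) and Lemma 3, $(Qv)_i\prec n^{-1/2}$ for $i\le n$. With (15), this gives $v'^T(Q-Q^{(i)})v\prec1/n$. By the Efron–Stein inequality, the variance of $v'^TQv$ tends to zero. It remains to compute the mean, starting from

$$(Qv)_i=m\big(v_i-\xi_i^TQ^{(i)}v\big)+O_\prec(n^{-7/10}).$$

Since $\mathbb E_i\xi_i=0$, the first block of $Qv$ satisfies $\mathbb E\,v_1'^T(Qv)_1=m\,v_1'^Tv_1+o(1)$.

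For the second block, use $V^T(Qv)_1=v_2$. For a bounded deterministic $a\in\mathbb R^p$,

$$a^Tv_2=\sum_i\mathbb E\Big[\frac{a^Tw_i}{\sqrt p}(Qv)_i\Big]=-\frac mp\sum_i\mathbb E\,a^T\Sigma_i(Q^{(i)}v)_2+o(1)=-\frac m\gamma\,\mathbb E\,a^TC(Qv)_2+o(1).$$

The last step uses $\sum_i\Sigma_i=nC$. Taking $a=C^{-1}v_2'$ completes (b). ∎

### D. Proofs of Theorems 2 and 3

By Theorem 1, it suffices to study the compression $H_{\mathcal V}$ of $H$ to $\mathcal V$. The subspace

$$\mathcal V\cap y^\perp=\mathcal V_0\cap\{1_n,y\}^\perp$$

has codimension at most one in $\mathcal V$ and at most two in $\mathcal V_0$. The quadratic forms of $H$ and $\Phi$ coincide on it. By interlacing and Proposition 1, the spectral distribution of $H_{\mathcal V}$ converges to the semicircle law, and its second eigenvalue is at most $2s+o_P(1)$. The matching lower bound follows from the semicircle law. This proves Theorem 2.

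For Theorem 3, fix $z$ with $0<\eta\le1$. Let $r=(H_{\mathcal V}-z)^{-1}\Pi\bar y$ and $h=\bar y^Tr$. Then $h$ is the Stieltjes transform of the spectral measure of $H_{\mathcal V}$ in the direction $\Pi\bar y$.

With $\gamma=p/n$, the space $\mathcal V^\perp$ is spanned by $\bar1$ and the columns of $V+\gamma^{-1/2}\bar y\mu^T$. Hence there are $\nu\in\mathbb C^p$ and $t\in\mathbb C$ such that

$$(H-z)r+(V+\gamma^{-1/2}\bar y\mu^T)\nu+t\bar1=\bar y,\qquad V^Tr=-\gamma^{-1/2}h\mu,\qquad \bar1^Tr=0 .$$

Equivalently,

$$\begin{pmatrix}r\\\nu\end{pmatrix}=Q\begin{pmatrix}a\bar y-t\bar1\\-\gamma^{-1/2}h\mu\end{pmatrix},\qquad a=1-\frac{\theta_nh}{\gamma}-\frac{\mu^T\nu}{\sqrt\gamma}.$$

Test this against the flat vectors $(\bar y,0)$, $(\bar1,0)$ and $(0,\mu)$. By Proposition 1(b), up to errors $o_P(1)(|a|+|t|+|h|)$,

$$h=am,\qquad 0=tm,\qquad \mu^T\nu=\sqrt c\,\delta h/m .$$

Since $|h|\le1/\eta$ and $m\neq0$, these errors are $o_P(1)$. Solving, and writing $m_s=m/(1-c)$, we get

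$$h\to\frac{m}{1+\delta+\theta m/c}=\zeta\,\frac{m_s}{1+\ell m_s}.\tag{17}$$

The operators have norm $O_P(1)$, so the spectral measure converges weakly to the measure with this transform.

The limit is $\zeta$ times the familiar measure of a rank-one deformed Wigner matrix [13]. Its atoms are read off from $1/m_s=-z-s^2m_s$. If $\ell\le s$, there is none. If $\ell>s$, which is condition (1), there is exactly one. It lies at $\ell+s^2/\ell$ and has mass $\zeta(1-s^2/\ell^2)$, the right-hand side of (2). The rest of the measure is supported on $[-2s,2s]$.

By Theorem 2, only $\tilde\lambda_{p+1}$ can lie near this atom. It therefore converges to it and carries its whole mass. On a closed set containing no atom of the limit, weak convergence forces the largest point mass to vanish. This gives the remaining claims. ∎

### E. Proof of Theorem 4

If $\mu=0$, (7) gives $N=\frac{f'(0)}{\tau p}PWW^TP+o_P(1)$, for any $c$. Write $w_i=\Sigma_i^{1/2}\chi_i$ with standard Gaussian $\chi_i$, and let $W_0$ have rows $C^{1/2}\chi_i$. Then

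$$\mathbb E\|W-W_0\|_F^2\le\kappa n\|\Delta\|_F^2=O(p^{3/2}).$$

Let $G$ and $G_0$ be the resolvents of $WW^T/p$ and $W_0W_0^T/p$ at a fixed $z$. It follows that $\|G-G_0\|_F=O_P(p^{1/4})$.

The law of $G-G_0$ is invariant under conjugation by diagonal sign matrices. Averaging over these signs gives, for $v,v'\in\{\bar y,\bar1\}$,

$$v'^T(G-G_0)v=O_P(\|G-G_0\|_F/\sqrt n)\to0 .$$

As $G_0$ is orthogonally invariant, $v'^TG_0v-(v'^Tv)\frac1n\operatorname{tr}G_0\to0$. The resolvent of the compression to $1_n^\perp$ is $G-G\bar1\bar1^TG/(\bar1^TG\bar1)$. Its quadratic form at $\bar y$ is therefore $\frac1n\operatorname{tr}G_0+o_P(1)$.

Pass to a subsequence along which $\tau$ and the spectral distribution of $C$ converge. The spectral distribution of $W_0W_0^T/p$ then converges to a law with no atom in $(0,\infty)$ and with mass $\max(1-c,0)$ at zero [14], [15]. Up to scaling, this is also the limit of the spectral measure of $N$ in the direction $\bar y$. For $c\ge1$ it has no atom at all. For $c<1$, the $p$ largest eigenvalues of $N$ stay away from zero by Section B. Both claims follow as in Section D. ∎

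### F. Proof of Theorem 5

We first show that, for any fixed $a>0$,

$$v^T\Pi v\to1-c,\qquad v^T\Pi\bar y\to0,\tag{18}$$

uniformly over unit vectors $v$ with at most $n^{1-a}$ nonzero entries.

On the event of Lemma 1, $\Pi$ is a $\kappa/\sqrt p$-Lipschitz function of the underlying standard Gaussian matrix. By Lipschitz extension and Gaussian concentration, each fixed bilinear form in unit vectors deviates from its mean by more than $\epsilon$ with probability exponentially small in $n$. The supports and their nets have total cardinality $e^{o(n)}$. It is thus enough to prove (18) for $\mathbb E\Pi$.

This matrix has norm at most one and is invariant under permutations within the classes, so its off-diagonal entries are $O(1/n)$. By Proposition 1, the diagonal entries of the projector on $\mathcal V_0$ tend uniformly to $1-c$, as they are the total masses of the measures with transforms $R_{ii}$. That projector differs from $\Pi$ by rank at most three. Averaging within each class gives $\mathbb E\Pi_{ii}\to1-c$. Since $\|v\|_1=o(\sqrt n)$, (18) follows.

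Next, $\psi_i=\psi_i^0+O(1)+O_\prec(p^{-1/2})$, where the variables $\psi_i^0=(\|w_i\|^2-\operatorname{tr}\Sigma_i)/\sqrt p$ are independent. Their explicit moment generating functions give $\log\mathbb Ee^{\lambda\psi_i^0}=\omega\lambda^2(1+o(1))$ for $|\lambda|=O(\sqrt{\log n})$. By the Gärtner–Ellis theorem,

$$\mathbb P\big(\pm\psi_i^0>x\sqrt{\log n}\big)=n^{-x^2/(4\omega)+o(1)}\qquad(x>0).$$

Hence $\max_i(\pm\psi_i)/\sqrt{\log n}\to2\sqrt\omega$. Moreover, for each $\epsilon>0$ there is $a>0$ such that the set $\mathcal I=\{i:|\psi_i|>\epsilon\sqrt{\log n}\}$ has at most $n^{1-a}$ elements with probability tending to one.

Let $B=-\Pi\Psi\Pi/\sqrt{\log n}$. Setting $\psi_i$ to zero outside $\mathcal I$ changes $B$ by at most $\epsilon$. The nonzero eigenvalues of the resulting matrix are those of

$$-\Pi_{\mathcal I\mathcal I}^{1/2}\,\Psi_{\mathcal I\mathcal I}\,\Pi_{\mathcal I\mathcal I}^{1/2}\big/\sqrt{\log n}.$$

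By (18), $\|\Pi_{\mathcal I\mathcal I}-(1-c)I\|\to0$ and $\|(\Pi\bar y)_{\mathcal I}\|\to0$. Letting $\epsilon\downarrow0$, we obtain

$$\lambda_{\max}(B)\to2(1-c)\sqrt\omega,\qquad \|B\Pi\bar y\|\to0 .$$

The computation of (17), with $\Phi$ in place of $H$, gives $\|\Pi\bar y\|^2\to\zeta$. By Section B and $\|\Phi\|=O_P(1)$, the lower block of (6), multiplied by $\sqrt{p/\log n}$, equals

$$\frac{\beta t}{c}\,\Pi\bar y\bar y^T\Pi+f'(0)B+o_P(1).$$

Up to $o_P(1)$, this matrix is a direct sum. It acts as $\beta t\zeta/c$ on the line spanned by $\Pi\bar y$. On the orthogonal complement, its largest eigenvalue tends to $2(1-c)\sqrt\omega f'(0)$. The first number exceeds the second exactly when $t>t_c$.

If $t>t_c$, then $u'_{p+1}=\pm\Pi\bar y/\|\Pi\bar y\|+o_P(1)$, whose squared alignment with $\bar y$ tends to $\zeta$. If $t<t_c$, then $u'_{p+1}$ is asymptotically orthogonal to $\Pi\bar y$, and hence to $\bar y$. ∎
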